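# Never Worse Than Alone: An Optimal Byzantine-Resilient Filter for Every Bandit Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized multi-armed bandits, agents exchange messages so that each can explore less than it would alone. We study this problem when up to $f$ neighbors of each agent are Byzantine and the directed, possibly time-varying network is unknown. We give a filter that leaves an arbitrary single-agent algorithm unchanged and only decides when to pause it. For bounded rewards and any $\varepsilon>0$, one version keeps every normal agent's regret at most $\varepsilon$ above its regret alone, at every horizon, on every instance and under every attack. Its total regret is asymptotically nearly optimal when the underlying algorithm is. A second version is exactly optimal, with an instance-dependent constant in place of $\varepsilon$, and applies to any problem with finitely many decisions, including contextual bandits and episodic reinforcement learning. Together with a matching lower bound, this shows that the optimal logarithmic regret is the optimal single-agent regret times a covering number of the normal subgraph. The agents attain this value without knowing the graph, its size, or who is Byzantine.

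## 1 Introduction

In a multi-armed bandit, a learner repeatedly pulls arms with unknown reward distributions and is judged by its regret against the best arm. For one agent, the optimal regret over $T$ rounds is $C\log T$ to first order. The constant $C$ is known for classical bandits [2] and for many structured, contextual and reinforcement learning problems [4, 5, 6].

Agents on a network can share this cost. When all are reliable, the network can do as well as one learner [7], and any single-agent algorithm can be made cooperative [8].

Zhu, Koppel, Velasquez and Liu [1] asked whether cooperation still helps when each agent has up to $f$ Byzantine neighbors. Their filtered UCB algorithm has a regret bound no larger than the bound for UCB1, and a smaller network bound if every agent has $3f+1$ neighbors. These are comparisons of upper bounds, and the improvement is at most a factor of four. On random graphs it shrinks to an additive constant. They leave open whether filtering works with other bandit algorithms or with contexts. This leads to the following question:

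> *Can agents keep any bandit algorithm they like, lose nothing by cooperating, and still gain all that their unknown network allows?*

The answer is yes, up to an additive constant that cannot in general be removed. Specifically, we:

- construct a filter that wraps any single-agent algorithm, sends at most one arm label per round, and needs no information about the network except $f$;
- prove that, for bounded rewards, each normal agent's actual regret exceeds its regret alone by at most $\varepsilon$, uniformly in the horizon, instance, network and attack;
- show that the optimal total regret is a network constant times the single-agent constant for every class of problems with finitely many decisions, and attain it on all fixed and i.i.d. random networks at once;
- deduce that one normal agent having $2f+1$ neighbors with positive probability already gives a logarithmic gain.

Earlier work is discussed in Appendix A.

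## 2 Multi-agent Multi-armed Bandits

**Arms.** There are $M\ge2$ arms. An *instance* $\nu$ assigns to arm $k$ a distribution $\nu_k$ over observations. Each observation includes a sub-Gaussian reward with mean $\mu_k$, and draws are independent across pulls and agents. For the analysis we order the arms so that $\mu_1\ge\dots\ge\mu_M$, and put $\Delta_k=\mu_1-\mu_k$. The instance belongs to an arbitrary class $\mathcal P$.

**Example 1 (Contextual Bandits).** With finitely many contexts and actions, an arm is a map from contexts to actions. The observation is a random context and the resulting reward. Linear or other structure is expressed by $\mathcal P$.

**Example 2 (Reinforcement Learning).** In a tabular episodic decision process, an arm is a deterministic policy and an observation is a trajectory.

**Network.** The agents are $\mathcal V=\{1,\dots,N\}$. A *network* consists of a partition of $\mathcal V$ into normal agents $\mathcal H$ and Byzantine agents $\mathcal F$, together with a sequence of directed graphs without self-loops. The sequence may be random, independently of the agents' observations and coins. Agent $j$ is a *neighbor* of $i$ in round $t$ if $(j,i)$ is an arc in that round. Almost surely, each normal agent has at most $f$ Byzantine neighbors in each round.

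In each round, every agent pulls an arm and may send one message along each outgoing arc. It knows its label, the round number and $f$. It learns of neighbors only through their messages, so a silent neighbor looks like a missing arc. Byzantine agents may know everything and send anything. We call their joint strategy an *attack*.

**Regret.** If agent $i$ pulls $a_i(t)$ in round $t$, then
$$R_i(T)=\mathbf E\sum_{t\le T}\Delta_{a_i(t)},\qquad R(T)=\sum_{i\in\mathcal H}R_i(T).$$
Let $\bar R(T)$ be the supremum of $R(T)$ over attacks. A decentralized algorithm is *resilient* if $R_i(T)=o(T^a)$ for all $a>0$, uniformly over attacks, for every instance in $\mathcal P$, every network and every normal $i$.

For a single-agent algorithm $A$, let $\rho(u)$ be the sum of the gaps of its first $u$ pulls, and let $R_A(u)=\mathbf E\rho(u)$. Algorithms may depend on the horizon unless they are called *anytime*. Call $A$ *consistent* if $R_A(u)=o(u^a)$ for all $a>0$ on every instance in $\mathcal P$. The optimal single-agent constant is
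$$C(\nu)=\inf_{A\text{ consistent}}\ \liminf_{u\to\infty}\frac{R_A(u)}{\log u}.$$

An anytime algorithm has *rate* $c$ at $\nu$ if $\mathbf E(\rho(u)-c\log u)^+=o(\log u)$. The proof in [3] shows that UCB1 has rate $\sum_{k:\Delta_k>0}8/\Delta_k$. On Bernoulli instances kl-UCB [22] has rate $C(\nu)$, because it attains this constant in expectation and the lower bound of [2] holds in probability. Lemma 5 converts any consistent algorithm into one whose rate is its regret constant.

**The network constant.** A nonempty set $S\subseteq\mathcal H$ is *cut off* in round $t$ if each member has at most $f$ neighbors in $\mathcal H\setminus S$ in that round. It is *closed* if it is almost surely cut off in every round. The members of a closed set can never exclude that everyone else is Byzantine. Define
$$\tau=\min\Big\{\sum_{i\in\mathcal H}y_i:\ y\ge0,\ \ \sum_{i\in S}y_i\ge1\text{ for every closed }S\Big\}.\tag{1}$$
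Then $1\le\tau\le|\mathcal H|$.

A network is *recurrent* if, almost surely, every nonempty $S\subseteq\mathcal H$ that is not closed fails to be cut off in some round of $[t,t+\sqrt t]$, for all large $t$. Fixed graphs and periodic sequences are recurrent. So are i.i.d. sequences, by the Borel–Cantelli lemma.

## 3 Byzantine-Resilient Pausing Filter

Each normal agent holds a private copy of an anytime algorithm $A$. In each round it either advances that copy by one step, or pauses it and pulls an arm that the network has certified. Two ideas govern the choice.

**(i) Adding up evidence.** By Markov's inequality, a good algorithm pulls a suboptimal arm $n$ times with probability at most roughly $1/n$. Private copies are independent, so these probabilities multiply. An arm is therefore safe to pull in round $t$ once the logarithms of its pull counts, summed over normal agents, somewhat exceed $\log t$.

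Byzantine relays prevent an agent from computing this sum. Instead, the agents go through all the ways in which it could be too small and refute each one. An agent accepts a refutation when it has one of its own or hears one from $f+1$ neighbors.

**(ii) Learning the shares.** Agent $i$ supplies a share $x_i$ of the new evidence in each stage. It lowers this share between stages, and raises it slowly while waiting for a refutation. Agents that keep waiting form a closed set whose shares sum to less than one. Their updates thus solve (1), although no agent knows any of its constraints.

**Scores.** Evidence for arm $k$ after $u$ steps of $A$ is measured by a score $s_k(u)\ge0$, nondecreasing in $u$, with $s_k(0)=0$. Let $n_k(u)$ be the number of pulls of $k$ in these steps. There are two versions of the filter.

The *counting filter* uses $s_k(u)=\log(1+n_k(u))$ and parameters $\gamma=0$, $\delta=1$.

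The *calibrated filter* is for rewards in $[0,1]$ and uses $\gamma=\delta=\varepsilon\in(0,1]$. Enumerate the rational tuples $(\theta,\lambda_1,\dots,\lambda_M)$ with $0<\theta<1$ and $-1/\theta<\lambda_l<1/(1-\theta)$. A tuple *favors* $k$ if $\lambda_k<0$ and $\lambda_l>0$ for all $l\ne k$. For the $m$th tuple let
$$W_l(m,v)=\prod_X\big(1+\lambda_l(\theta-X)\big),$$
where $X$ ranges over the rewards from arm $l$ in the first $v$ steps. The score $s_k(u)$ is the maximum of $0$ and the numbers $\log(2^{-m}\min_lW_l(m,v))$, over $m,v\le u$ such that tuple $m$ favors $k$.

**Schedule.** Put $L_r=1^2+\dots+r^2$, $L_0=t_0=0$, and, for $r\ge1$,
$$t_r=\big\lceil 2Me^{(1+\gamma)L_{r+1}}\big\rceil,\qquad h_r=\Big(1+\frac1r\Big)\log\frac{Mt_r(2r+2)^r}{\delta}.\tag{2}$$
Note that $h_r\ge L_{r+1}$ and $h_r\sim(1+\gamma)L_r$. Stage $r$ consists of the rounds $t_{r-1}<t\le t_r$, of which there are at least $t_r/2$.

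The stage opens with one *test* for each $w\in\mathbb Z_{\ge0}^r$ with $\sum_jw_j\le r-1$, in a fixed order. A test has $8^r$ *windows* of $\lfloor t_r/32^r\rfloor\ge1$ rounds each. There are $\binom{2r-1}{r}\le4^r/2$ tests, so they fit in the stage.

Agent $i$ proceeds as follows, where $s_{i,k}$ is its current score for arm $k$.

**Initialization:** Its share $x_i$, debit $D_i$ and credits $Q_{i,k}$ start at zero.

**Joining:** At the start of stage $r$, it fixes an arm of largest score as its *candidate*. It is a *participant* in the stage if $i\le r$ and this score is at least $D_i+r^2$.

**Transmitting:** At the start of test $w$, a participant is *convinced* if and only if $rx_i>w_i$. In each round of the test, a convinced participant sends its candidate. No other messages are sent.

**Filtering:** A participant becomes convinced if it receives its own candidate from $f+1$ neighbors in one round. At the end of each window, an unconvinced participant increases $x_i$ by $8^{-r}$, and becomes convinced if now $rx_i>w_i$. Once convinced, it stays so for the rest of the test.

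**Decision Making:** In every round of stage $r$, whether or not it participates, the agent checks if some arm $k$ satisfies
$$s_{i,k}+Q_{i,k}-D_i\ge h_r.\tag{3}$$
If so, it *pauses*: it pulls such an arm and discards the observation. Otherwise it advances $A$ by one step.

**Updating:** At the end of the stage, a participant with candidate $k$ sets, in order,
$$D_i\leftarrow D_i+r\lceil rx_i\rceil,\qquad Q_{i,k}\leftarrow Q_{i,k}+r^2,\qquad x_i\leftarrow(x_i-r^{-1/2})^+ .$$

## 4 Optimal Regret in Presence of Byzantine Agents

We first bound every resilient algorithm from below, including algorithms tailored to the network at hand.

**Theorem 1 (Lower Bound).** *Let $\nu\in\mathcal P$. On every network, if the Byzantine agents stay silent, every resilient algorithm satisfies*
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\tau\,C(\nu).$$

**Theorem 2 (Upper Bound).** *Suppose $\nu$ has a unique optimal arm, $A$ has rate $c$ at $\nu$, and the network is recurrent.*

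*(a) The counting filter satisfies $\limsup_T\bar R(T)/\log T\le\tau c$.*

*(b) Suppose also that observations are rewards in $[0,1]$, that $\mu_1<1$, and that $A$ is consistent on all bandits with rewards in $[0,1]$. Then the calibrated filter satisfies $\limsup_T\bar R(T)/\log T\le(\tau+\varepsilon|\mathcal H|)c$.*

The next theorem compares each agent with its actual regret alone. It needs neither recurrence nor a unique optimal arm.

**Theorem 3 (Per-agent Dominance).** *The following hold on every network, under every attack, for every normal agent $i$ and every $T$.*

*(a) If $R_A(u)=O(\log u)$ at $\nu$, the counting filter satisfies $R_i(T)\le R_A(T)+K$, where $K$ depends only on $A$ and $\nu$. If $A$ is consistent, the counting filter is resilient.*

*(b) For every anytime algorithm $A$ and every instance with rewards in $[0,1]$, the calibrated filter satisfies*
$$R_i(T)\le R_A(T)+\varepsilon .$$

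Part (b) preserves every finite-time, minimax or Bayesian bound on the expected regret of $A$. It also covers algorithms with no such bound, such as the greedy and tuned UCB rules tested in [1]. Appendix B shows that demanding $\varepsilon=0$ can eliminate the whole gain from cooperation.

**Theorem 4 (Network Optimality).** *Let $\mathcal P$ be any class, and let $\nu\in\mathcal P$ have a unique optimal arm and $C(\nu)<\infty$. On every recurrent network,*
$$\inf_{\text{resilient algorithms}}\ \limsup_{T\to\infty}\frac{\bar R(T)}{\log T}=\tau\,C(\nu).$$
*If one consistent single-agent algorithm has $R_A(u)/\log u\to C(\nu)$ on a set of such instances, then one resilient algorithm has $\bar R(T)/\log T\to\tau C(\nu)$ on all those instances and all recurrent networks.*

The second statement turns known single-agent optimality results into Byzantine ones. It applies to Bernoulli bandits, where $C(\nu)=\sum_{k>1}\Delta_k/\mathrm{kl}(\mu_k,\mu_1)$ [2, 22]. It also applies to linear contextual bandits under the conditions of [5], and to tabular reinforcement learning under those of [6]. In each case, no attack on the optimal algorithm is asymptotically worse than silence.

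**Remark 1.** The proofs of Theorems 2 and 3 use only that the private runs are independent and that agents agree on the means. Agents may therefore have different reward distributions, as in [1], and different algorithms. Then $c$ is the largest of their rates and $K$ depends on all of them.

**Remark 2.** Some knowledge of $f$ is necessary. If any number of neighbors may be Byzantine, every singleton is closed, and Theorem 1 rules out any gain.

**Sketch of Proofs:** A single agent can simulate a closed set, inventing the rest of the network. Resilience makes this simulation consistent, so every closed set pays at least $C(\nu)\log T$. For the filter, all credit is backed by the scores of normal agents, so pausing on a suboptimal arm is rare. The remaining rounds follow an initial segment of a run of $A$, which gives Theorem 3. If agent $i$ advances $A$ a total of $U_i(T)$ times, a potential argument shows that the counting filter has $\prod_{i\in\mathcal H}U_i(T)\le T^{\tau+o(1)}$. Taking logarithms gives Theorem 2. Full proofs are in Appendix C.

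### 4.1 Time-varying Random Graphs

For i.i.d. graphs, $\tau$ depends only on which graphs have positive probability. Fixed graphs are a special case.

**Theorem 5 (Network Outperformance).** *Suppose the graphs are i.i.d.*

*(a) If some normal agent has at least $f+1$ normal neighbors with positive probability, then $\tau\le|\mathcal H|-1$. Otherwise $\tau=|\mathcal H|$.*

*(b) If each normal agent has at least $d\ge2f$ neighbors with positive probability, then $\tau\le|\mathcal H|/(d-2f+1)$.*

*(c) If each arc is present independently with probability $q>0$, then $\tau=|\mathcal H|/\max\{|\mathcal H|-f,1\}$.*

*(d) If the neighbors of each agent $i$ are the agents $j$ with $i-2f-1\le j<i$, then $\tau\le f+1$ for every $N$.*

Under the condition of [1] that all agents have $3f+1$ neighbors with probability $p$, part (b) divides the logarithmic regret by $f+2$ for every $p>0$. Part (d) gives a speedup linear in $N$ at bounded degree, even if a constant fraction of the agents is Byzantine.

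## 5 Conclusion

Byzantine-resilient cooperation can be added to any bandit algorithm by pausing it. The optimal gain is determined by the normal subgraph, whatever the learning problem, and agents can attain it without knowing that subgraph.

The dominance guarantee holds at all horizons, but the gain is asymptotic. Schedule (2) is chosen for the proofs and yields a gain only at very large horizons; we report no experiments. We also leave open the gain with tied optimal arms, and whether the term $\varepsilon|\mathcal H|$ in Theorem 2(b) can be removed.

## Appendix A: Related Work

**Resilient bandits.** The closest works are [1] and Hu, Wang and Chen [9]. The latter obtain individual regret of order $\log^2T$ divided by a neighborhood size, using one-hop information. Both state a lower bound of order $\log T$ divided by the trimmed degree. In [1] it is derived for their filter, and Theorems 2 and 5(d) show that it does not extend to general algorithms.

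Vial, Shakkottai and Srikant [10] divide the arms among normal agents on a connected undirected graph. This presupposes that a normal agent is assigned the best arm, so Theorem 1 does not apply to their model. Mitra et al. [11] treat linear and contextual bandits with a trusted server and prove $\sqrt T$-type bounds.

**General reductions.** The black-box methods of [8, 12] assume reliable agents.

**Borrowed ideas.** Acceptance after $f+1$ endorsements is certified propagation [13]. Sets that are cut off are the sets that are not $(f+1)$-reachable, in the sense of [14], within the normal subgraph. Propagating refutations of hypotheses appears in [15]. The lower bound is a simulation argument in the tradition of [16]. Covering programs describe exploration with side observations in [17].

The share update combines online gradient descent [18] with a perceptron-type correction. Recommending the most played arm is studied in [19] and used in [10]. The calibrated score uses betting martingales [20] and the duality of [21]. Lemma 5 follows the test-then-commit pattern of [6].

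## Appendix B: Counterexample to Exact Dominance

Let $f\ge1$ and $N=f+2$. Agent $N$ has all other agents as neighbors, and they have none. With no Byzantine agent, $\tau=N-1$.

There are two arms. The safe arm always pays $1/2$. The risky arm is Bernoulli, with mean $1/4$ under $\nu$ and $3/4$ under $\nu'$. Let $\Lambda_t$ be the likelihood ratio of $\nu$ to $\nu'$ for an agent's own observations before round $t$. It is an integer power of $3$.

Let $A$ pull the risky arm exactly when $\Lambda_t<t+1/2$. Its regret is $O(\log T)$ under $\nu'$ by Markov's inequality, and $\Theta(\log T)$ under $\nu$ by Wald's identity and the lower bound of [2].

**Proposition 1.** *Suppose an anytime decentralized algorithm on this graph has $R_i(T)\le R_A(T)$ for all $T$, both instances, all admissible Byzantine sets and attacks, and all normal $i$. Then $R(T)=NR_A(T)$ under $\nu$ when all agents are normal.*

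**Proof.** Let agent $1$ run the algorithm on samples from $\nu'$, and agents $2,\dots,f+1$ on samples from $\nu$. This is an admissible attack under either instance. Agent $N$ receives messages with the same law in both cases, independently of its own observations. It is therefore a randomized single-agent algorithm with regret at most $R_A$ under both instances.

Any such algorithm agrees with $A$ almost surely. Suppose it does so before round $t$. Let $\phi$ and $\phi_0$ indicate that it and $A$, respectively, pull the risky arm in round $t$. Dominance at horizon $t$ gives $\mathbf E_\nu\phi\le\mathbf E_\nu\phi_0$ and $\mathbf E_{\nu'}\phi\ge\mathbf E_{\nu'}\phi_0$. Hence
$$\mathbf E_{\nu'}\big[(\phi-\phi_0)(\Lambda_t-t-\tfrac12)\big]\le0 .$$
The integrand is positive whenever $\phi\ne\phi_0$, so $\phi=\phi_0$ almost surely.

Over any finite horizon, the all-normal execution under $\nu$ is absolutely continuous with respect to this experiment. So agent $N$ follows $A$ there too. The other agents have no neighbors, and the same induction applies to them. ∎

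## Appendix C: Analysis

Generate in advance an independent infinite run of $A$ for each normal agent $j$, with scores $s_{j,k}(u)$ and realized regret $\rho_j(u)$. The filter reveals this run one step at a time. Observations during pauses are discarded, so the runs do not depend on the attack.

Let $U_i(T)\in[1,T]$ be the number of steps revealed by round $T$, and let $P_i(T)$ be the expected regret in paused rounds. Then
$$R_i(T)=\mathbf E\rho_i(U_i(T))+P_i(T).\tag{4}$$
For a vector $x$ we write $x(S)=\sum_{i\in S}x_i$.

**Lemma 1.** *If a normal agent $i$ pauses on arm $k$ in stage $r$, then $\sum_{j\in J}s_{j,k}(t_r)\ge h_r$, where $J=\{i\}\cup\{j\in\mathcal H:j<r\}$.*

**Proof.** Consider any stage $q$. An unconvinced participant has $x_j\le w_j/q\le1-1/q$. So shares stay in $[0,1]$, and a debit grows by at most $q^2$ in the stage. Every participant is convinced by the end of every test, since $8^q$ increments would bring its share to $1$.

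Let $B$ be the set of normal participants with candidate $k$, and suppose it is nonempty. Put $w_j=\lceil qx_j\rceil$ for $j\in B$, using the shares after all tests, and $w_j=0$ otherwise.

Suppose $\sum_jw_j\le q-1$. Then $w$ was tested. Consider the first member of $B$ to be convinced in that test. It was not convinced by its own share, because shares only increase during the tests. It was not convinced by messages, because one of the $f+1$ senders would be an already convinced member of $B$. This is a contradiction. Hence the debits of $B$ grow by at least $q^2$ in total.

Let $D_{j,k}$ be the part of $D_j$ incurred with candidate $k$ before stage $r$. Summing over stages gives
$$Q_{i,k}\le\sum_{j\in\mathcal H,\,j<r}D_{j,k}.$$
The joining rule, applied at the last such stage of $j$, gives $D_{j,k}\le s_{j,k}(t_r)$. Also $D_{i,k}\le D_i$. So the left side of (3) is at most $\sum_{j\in J}s_{j,k}(t_r)$. ∎

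**Lemma 2.** *(a) For any $A$ and any suboptimal $k$, the calibrated score satisfies $\mathbf P(\sup_us_k(u)>z)\le e^{-z}$ for $z\ge0$.*

*(b) Under the respective hypotheses of Theorem 2, both scores almost surely satisfy*
$$\liminf_{u\to\infty}\frac{s_1(u)}{\log u}\ge1,\qquad s_k(u)=o(\log u)\quad(k\ne1).\tag{5}$$

**Proof.** (a) Let tuple $m$ favor $k$. If $\theta\ge\mu_k$, then $W_k(m,\cdot)$ is a nonnegative supermartingale starting at $1$. Otherwise $\theta<\mu_1$, and $W_1(m,\cdot)$ is one. By Ville's maximal inequality, $\min_lW_l(m,\cdot)$ ever exceeds $2^me^z$ with probability at most $2^{-m}e^{-z}$. Sum over $m$.

(b) Since $R_A(u)=O(\log u)$, we have $\mathbf P(n_k(2^m)\ge m^3)=O(m^{-2})$ for $k\ne1$. By Borel–Cantelli, almost surely $n_k(u)=O(\log^3u)$ and $n_1(u)\sim u$. This proves (5) for the counting score.

For the calibrated score, the second claim follows from (a). For the first, fix $l\ne1$. Let $I_l$ be the infimum of $\mathrm{KL}(\nu_l,\nu_l')$ over laws $\nu_l'$ on $[0,1]$ with mean greater than $\mu_1$. For $\mu_l<\mu_1<1$, the Honda–Takemura duality [21] states that
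$$I_l=\max_{0\le\lambda\le1/(1-\mu_1)}\mathbf E_{\nu_l}\log\big(1+\lambda(\mu_1-X)\big),\tag{6}$$
and $0<I_l<\infty$.

Fix $\xi\in(0,1)$ and such a law $\nu_l'$ with divergence at most $(1+\xi)I_l$. Let $\nu'$ be the instance with $\nu_l$ replaced by $\nu'_l$. Let $Z_n$ be the log-likelihood ratio of $\nu_l$ to $\nu'_l$ on the first $n$ rewards of arm $l$. A change of measure and consistency give
$$\mathbf P_\nu\big(n_l(u)\le u/2,\ Z_{n_l(u)}\le(1-\xi)\log u\big)\le u^{1-\xi}\,\mathbf P_{\nu'}(n_l(u)\le u/2)\le u^{-\xi+o(1)}.$$
So almost surely $Z_{n_l(u)}>(1-\xi)\log u$ for all large powers of two $u$. Apply the strong law to $Z_n$, use the monotonicity of $n_l$, and let $\xi\to0$. This gives $\liminf_u n_l(u)/\log u\ge1/I_l$ almost surely.

Fix $\xi$ again. By (6), concavity in $\lambda$ and continuity, some rational tuple favoring arm $1$, with $\theta<\mu_1$, satisfies
$$\mathbf E_{\nu_l}\log(1+\lambda_l(\theta-X))\ge(1-\xi)I_l\qquad(l\ne1).$$
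Taking $\lambda_1<0$ close to zero makes the corresponding expectation for arm $1$ positive. For this tuple, the strong law shows that $\log W_1$ grows linearly in $u$ and that $\liminf_u\log W_l/\log u\ge1-\xi$ for $l\neq1$. Let $\xi\to0$. ∎

**Lemma 3.** *The calibrated filter has $P_i(T)\le\varepsilon$. The counting filter has $P_i(T)\le K(A,\nu)$ if $R_A(u)=O(\log u)$, and $P_i(T)\le T^{o(1)}$ if $A$ is consistent. All three bounds are uniform over attacks.*

**Proof.** Let $p_{r,k}$ be the probability that $\sum_{j\in J}s_{j,k}(t_r)\ge h_r$. The summands are independent and $|J|\le\min\{r,N\}$. By Lemma 1,
$$P_i(T)\le\sum_{r:\,t_{r-1}<T}t_r\sum_{k:\Delta_k>0}\Delta_kp_{r,k}.$$

For the calibrated score take $\alpha=r/(r+1)$. Lemma 2(a) gives $\mathbf Ee^{\alpha s_{j,k}(t_r)}\le r+1$. Hence
$$p_{r,k}\le e^{-\alpha h_r}(r+1)^r=\frac{\varepsilon2^{-r}}{Mt_r},$$
and $P_i(T)\le\varepsilon$.

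For the counting score, Markov's inequality gives
$$t_rp_{r,k}\le t_re^{-h_r}\Big(1+\frac{R_A(t_r)}{\Delta_k}\Big)^{\min\{r,N\}},$$
and $t_re^{-h_r}\le t_r^{-1/r}\le e^{-r^2/3}$. If $R_A(u)=O(\log u)$, using the exponent $r$ gives the summable bound $e^{-r^2/3+O(r\log r)}$, which does not involve the network. If $A$ is consistent, use the exponent $N$. There are $O(\log T)$ stages in the sum, and each has $t_r\le T^{1+o(1)}$. ∎

**Lemma 4.** *Under the hypotheses of Theorem 2, there is an almost surely finite $r_0$, determined by the private runs and the graph sequence, with the following properties under every attack. In each stage $r\ge r_0$, all normal agents participate with candidate $1$. Up to the end of stage $n$,*
$$\sum_{i\in\mathcal H}D_i\le\tau L_n+NL_{r_0}+O(Nn^{5/2}),$$
*with an absolute implied constant.*

**Proof.** *Participation.* We claim that for large $r$, each normal agent ends stage $r$ with $\max_ks_{i,k}\ge D_i+(r+1)^2$.

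If it paused during the stage, then by (3) some score exceeded its old debit by at least $h_r-L_{r-1}\ge r^2+(r+1)^2$. The claim follows because the debit grows by at most $r^2$.

If it never paused, it has made at least $t_r/2\ge Me^{(1+\gamma)L_{r+1}}$ steps of $A$. Its largest counting score is then at least $L_{r+1}$. For large $r$ the same holds for the calibrated score, by (5) and $\gamma>0$. The claim follows because $D_i\le L_r$.

By (5), arm $1$ has the strictly largest score after some finite number $u_0$ of steps. Scores are bounded during the first $u_0$ steps. So for large $r$, a score of at least $(r+1)^2$ implies that the candidate is arm $1$. None of these thresholds depends on the attack.

Choose $r_0\ge N$ beyond them. Windows in stage $r$ are eventually longer than $\sqrt{t_r}+1$. By recurrence, we may enlarge $r_0$ so that any set cut off throughout a window of a stage $r\ge r_0$ is closed.

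*Increases of the shares.* Let $y\in[0,1]^{\mathcal H}$ solve (1), and put
$$\Phi=\sum_{i\in\mathcal H}(x_i-y_i)^2\le N.$$
Fix $r\ge r_0$ and write $\eta=8^{-r}$. Let $S\ne\emptyset$ be the set of normal agents that raise their shares at the end of some window. They are unconvinced, so $x(S)\le1-1/r$. The change in $\Phi$ is
$$2\eta\big(x(S)-y(S)\big)+\eta^2|S|.$$

Suppose no normal agent was convinced by messages during this window. Then all of $\mathcal H\setminus S$ sent arm $1$ in every round of it, and no member of $S$ heard from $f+1$ of them at once. So $S$ was cut off throughout the window and is closed. Thus $y(S)\ge1$, and the change is at most $-2\eta/r+\eta^2r\le0$.

Each test has at most $N\le r$ other windows, and each of them changes $\Phi$ by at most $3\eta$. There are at most $4^r/2$ tests, so together they increase $\Phi$ by at most $2r2^{-r}$.

*Decreases of the shares.* Let $\Phi_r$ be the potential at the start of stage $r$, and let $X_r$ be $x(\mathcal H)$ after its tests. Taking positive parts does not increase the distance to $y$. Therefore
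$$\Phi_{r+1}\le\Phi_r+2r2^{-r}-2r^{-1/2}(X_r-\tau)+N/r,$$
which rearranges to
$$r^2(X_r-\tau)\le\tfrac12r^{5/2}(\Phi_r-\Phi_{r+1})+r^{7/2}2^{-r}+\tfrac12Nr^{3/2}.$$
Sum over $r_0\le r\le n$. Since $0\le\Phi_r\le N$, summation by parts bounds the first terms by $Nn^{5/2}/2$. The other terms sum to $O(Nn^{5/2})$.

The total debit grows by at most $r^2X_r+Nr$ in stage $r$, and the stages before $r_0$ contribute at most $NL_{r_0}$. ∎

**Lemma 5.** *Let $A$ be consistent, possibly depending on the horizon. Let $u_r\to\infty$ be integers with $2\le u_r\le r+1$. There is a consistent anytime algorithm that has rate $c$ at every instance with a unique optimal arm at which $\limsup_rR_A(u_r)/\log u_r\le c<\infty$.*

**Proof.** Put
$$m_r=\lceil r/\log u_r\rceil,\qquad\beta_r=(\log u_r)^{-1/2},\qquad\sigma_r=\exp\sum_{q\le r}(1-2\beta_q)q .$$
The new algorithm keeps a current arm, initially arbitrary. Phase $r$ has three steps.

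1. Run $A$ afresh $m_r$ times with horizon $u_r$. Each run votes for its most played arm.
2. If the current arm gets fewer than $(1-\beta_r)m_r$ votes, pull every arm $r^3$ times and make the arm with the best average in these pulls current.
3. Pull the current arm $\lceil\sigma_r\rceil$ times.

Since $\log\sigma_r\sim r^2/2$, at most $n=(1+o(1))\sqrt{2\log u}$ phases begin within $u$ rounds.

Fix an instance with smallest positive gap $\Delta$. A vote is suboptimal with probability at most $MR_A(u_r)/(\Delta u_r)\le u_r^{-1+\xi_r}$, where
$$\xi_r=\frac{\log(1+MR_A(u_r)/\Delta)}{\log u_r}\to0 .$$
For large $r$, the probability of at least $b$ suboptimal votes is therefore at most $2^{m_r}u_r^{-(1-\xi_r)b}$. Take $b=(1-\beta_r)m_r$, and use $m_r\log u_r\ge r$ and $m_r\le1+r\beta_r^2$. A suboptimal current arm then avoids the pulls of step 2 with probability at most
$$\exp\big(1+r\beta_r^2-(1-\beta_r-\xi_r)r\big).$$
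Those pulls select a suboptimal arm with probability $e^{-\Omega(r^3)}$. If $p_r$ is the probability that the arm in step 3 is suboptimal, it follows that
$$p_r\sigma_r\le e^{1+(\beta_r^2+\xi_r-\beta_r)r}\,p_{r-1}\sigma_{r-1}+e^{-\Omega(r^3)}.\tag{7}$$
Thus $p_r\sigma_r\le e^{o(r^2)}$. Steps 1 and 2 take a number of rounds polynomial in $r$, so the algorithm is consistent.

Now take an instance as in the statement. Here $\xi_r=o(\beta_r)$ and $r\beta_r\to\infty$, so the multiplier in (7) tends to zero. Hence $\sum_rp_r\sigma_r<\infty$, and step 3 contributes bounded expected regret.

Taking $b=\beta_rm_r$ shows that, for large $r$, the pulls of step 2 occur with probability at most $p_{r-1}+e^{-m_r}$. Since $m_r\ge r/\log(r+1)$, they also contribute bounded expected regret.

The regret of step 1 over $n$ phases is a sum of independent terms. Its mean is at most $(c+o(1))n^2/2=(c+o(1))\log u$. Its variance is at most $\sum_{r\le n}m_ru_r\Delta_MR_A(u_r)=O(n^3)=o(\log^2u)$. So the algorithm has rate $c$. ∎

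**Proof of Theorem 1.** Fix a resilient algorithm and a closed set $S$. We build a single-agent algorithm $A'$ with horizon $u$. It samples the graph sequence and simulates the decentralized algorithm with horizon $\lceil u/|S|\rceil$, stopping after $u$ real pulls. In the simulation:

- agents in $S$ use real pulls;
- agents in $\mathcal H\setminus S$ use artificial observations from the fixed instance $\nu$;
- agents in $\mathcal F$ are silent.

Let the true instance be any $\nu'\in\mathcal P$. Delete all arcs leaving $\mathcal F$ and all arcs entering $\mathcal V\setminus S$, and declare $\mathcal V\setminus S$ Byzantine. Since $S$ is closed, each agent in this network has at most $f$ Byzantine neighbors. The simulated behavior of $\mathcal V\setminus S$ is an attack on it. By resilience, $A'$ is consistent.

If the true instance is $\nu$, the simulation has the law of the original execution with $\mathcal F$ silent. Hence $R_{A'}(|S|T)=\sum_{i\in S}R_i(T)$, and
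$$\liminf_{T\to\infty}\sum_{i\in S}\frac{R_i(T)}{\log T}\ge C(\nu).$$
There are finitely many closed sets. So for $0<c<C(\nu)$ and large $T$, the vector $y_i=R_i(T)/(c\log T)$ is feasible in (1). This gives $R(T)\ge\tau c\log T$. ∎

**Proof of Theorem 2.** Let round $T$ lie in stage $n$, and let $D_i$ be the debit at that round. Suppose agent $i$ last advanced $A$ in stage $r\le n$. At that moment (3) failed for arm $1$, and $Q_{i,1}\ge L_{r-1}-L_{r_0}$ by Lemma 4. Hence
$$s_{i,1}(U_i(T)-1)\le D_i+L_{r_0}+\max_{r\le n}(h_r-L_{r-1})=D_i+(\gamma+o(1))L_n .$$

Fix $\xi>0$. By (5), there is an almost surely finite $\kappa$, determined by the private runs, such that $\log(u+1)\le(1+\xi)s_{i,1}(u)+\kappa$ for all $u$ and all normal $i$. Sum over $i$, apply Lemma 4, and use $\log T\ge\log t_{n-1}\ge L_n$:
$$\sum_{i\in\mathcal H}\frac{\log U_i(T)}{\log T}\le(1+\xi)(\tau+\gamma|\mathcal H|)+o(1).$$
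The error term tends to zero almost surely and does not depend on the attack. The left side is at most $|\mathcal H|$. Bounded convergence, followed by $\xi\to0$, gives uniformly over attacks
$$\sum_{i\in\mathcal H}\mathbf E\log U_i(T)\le(\tau+\gamma|\mathcal H|+o(1))\log T.\tag{8}$$

To pass to regret, fix an integer $m$ and put $v_a=\lceil T^{a/m}\rceil$ for $1\le a\le m$. Since $\rho_i$ is nondecreasing,
$$\max_{1\le u\le T}\big(\rho_i(u)-c\log u\big)\le\sum_{a=1}^m\big(\rho_i(v_a)-c\log v_a\big)^++c\log(2T^{1/m}).$$
Because $A$ has rate $c$ and $m$ is arbitrary, the left side has expectation $o(\log T)$. Thus
$$\mathbf E\rho_i(U_i(T))\le c\,\mathbf E\log U_i(T)+o(\log T).$$
Combine this with (4), (8) and Lemma 3, taking $\gamma=0$ for (a) and $\gamma=\varepsilon$ for (b). ∎

**Proof of Theorem 3.** Since $U_i(T)\le T$, equation (4) gives $R_i(T)\le R_A(T)+P_i(T)$. Apply Lemma 3. ∎

**Proof of Theorem 4.** Theorem 1 gives the lower bound. For $c>C(\nu)$, some consistent $A$ has $R_A(u)\le c\log u$ at $\nu$ for infinitely many $u$. Let $u_r$ be the largest such $u$ in $[2,r+1]$, or $2$ if there is none. Apply the counting filter to the algorithm from Lemma 5. It is resilient by Theorem 3(a), and has $\limsup_T\bar R(T)/\log T\le\tau c$ by Theorem 2(a).

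For the second statement take $u_r=r+1$. The resulting algorithm depends on neither the instance nor the network. ∎

**Proof of Theorem 5.** (a) If agent $i$ is as described, then $\{i\}$ is not closed. So $y_i=0$, with all other entries equal to $1$, is feasible. If there is no such agent, every singleton is closed.

(b) With positive probability, a member of a closed set $S$ has at least $d-f$ normal neighbors, of which at most $f$ lie outside $S$. Thus $|S|\ge d-2f+1$, and the constant vector $1/(d-2f+1)$ is feasible.

(c) The complete graph has positive probability, so the closed sets are exactly those of size at least $b=\max\{|\mathcal H|-f,1\}$. The constant vector $1/b$ is feasible. Averaging the constraints for sets of size $b$ shows that it is optimal.

(d) The smallest member $i$ of a closed set has no neighbor in that set, so it has at most $f$ normal neighbors. This forces $i\le2f+1$, in which case all earlier agents are its neighbors. So $i$ is among the first $f+1$ normal agents, and giving these agents weight $1$ is feasible. ∎
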